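# Federated Evaluation of ROC AUC at the Accuracy of a Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the ROC AUC $A$ of a binary classifier can be estimated from $M$ labeled examples with $h$-bit scores that stay with their owners. Cormode and Markov gave error $O(1/\epsilon M)$ under distributed differential privacy, for balanced classes and smooth score distributions, and $O(h/\epsilon\sqrt M)$ under local differential privacy. We improve both results. (i) In the distributed model we remove both assumptions and find the leading constant. If $A\ge\frac12$ and the smaller class has $m$ examples, with $\epsilon m$ above a polynomial in $h$, then two rounds of noisy sums give error $(1+o(1))A/\epsilon m$. Even a trusted curator can gain only a factor $\sinh(\epsilon)/\epsilon=1+O(\epsilon^2)$. The number of rounds is optimal, as is the exponent in the communication cost $(\epsilon m)^{2/3}$. (ii) For one-round local protocols we replace $h$ by an effective height $H\le h$, which is constant for bounded score densities, and we prove a matching lower bound.

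## 1 Introduction

A classifier deployed on personal devices has to be evaluated on labels that cannot leave those devices. Counting its mistakes is easy, because each client can check its own prediction. The area under the ROC curve (AUC) is harder: it compares every positive example with every negative one, and the two usually belong to different clients.

**Federated evaluation** of AUC was studied by Cormode and Markov (2023), henceforth CM, in three models: exact secure aggregation (Federated), secure aggregation with distributed noise (DistDP), and local differential privacy (LocalDP). They collect a hierarchical histogram in one round and estimate AUC from $B$ buckets. Their Theorems 5, 6 and 7 give errors $O(1/B^2)$, $O((1/\epsilon+1/B)/M)$ and $O(h/\epsilon\sqrt M)$ in the three models. The first two rest on a *well-behaved* score distribution, meaning one that is Lipschitz between spikes, and the analysis assumes balanced classes.

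**Our contributions** strengthen all three bounds. The main one, Theorem 4, is a two-round DistDP protocol for arbitrary inputs. To first order, its error is that of Laplace noise scaled to the local sensitivity of AUC. Theorem 6 shows that little more can be gained in accuracy, rounds or communication. In particular, no one-round protocol attains the DistDP rate of CM on all inputs. Theorems 7 and 8 determine the one-round LocalDP error in terms of how concentrated the scores are.

**Earlier work** in distributed models needs further assumptions, extra factors or heavier tools. Ghazi et al. (2023) obtain error $O(h^{3/2}/\epsilon M)$ for balanced classes, with approximate privacy in the shuffle model. Xu and Cormode (2025) approximate the whole ROC curve from $Q$ quantiles, with area error $\tilde O(1/Q+1/\epsilon m)$ for Lipschitz distributions. Sinh and Ramon (2026) reach the central rate by multiparty computation, using order $(\epsilon M)^2$ secure comparisons between pairs of clients. Boyd et al. (2015) assume a trusted curator.

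Under LocalDP, the one-round bound of CM improved the $O(h^{3/2}/\epsilon\sqrt M)$ of Bell et al. (2020). Ghazi et al. remove $h$ for large $M$ by using three rounds, and give one-round lower bounds up to polylogarithmic factors. Without privacy, Gopalan et al. (2025) show that two parties need about $\alpha^{-2/3}$ bits to estimate $\Pr[x\ge y]$ within $\alpha$. Our communication exponent is theirs. We show that it survives secure aggregation and optimal privacy noise.

**The techniques** combine several known ideas. The tree decomposition of AUC comes from Bell et al. Correcting a rough estimate by a linear term is the classical one-step method, and versions of it appear in Butucea et al. (2023), Ghazi et al. and Gopalan et al. Subtracting heavy items before sketching an inner product is due to Ganguly et al. (2004). Our key point is that the quadratic remainder of the one-step correction can be recovered from sketches collected *before* the rough estimate is known, using a vanishing share of the privacy budget. Almost the whole budget is then spent on a single number.

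**The paper outline** is the following. Section 2 sets up the models and tools, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Background, Notation and Assumptions

### 2.1 Scores and ROC AUC

A score is an element of $\{0,\dots,2^h-1\}$, read as an $h$-bit string. Only the order of scores matters, so this covers floating-point scores without rounding. Let $p_x$ and $n_x$ count the positive and negative examples with score $x$. Their totals are $P,N\ge1$, and we put $M=P+N$ and $m=\min(P,N)$. As in CM,

$$A=\frac{U(p,n)}{PN},\qquad U(a,b)=\sum_{x>y}a_xb_y .$$

The *error* of an estimate $\hat A$ is $\mathsf E|\hat A-A|$ for a fixed input. We define

$$\Lambda=\max(A,1-A)/m .$$

When $A\ge\frac12$, this is to first order the largest change in $A$ caused by adding or removing one example.

A *node* $v$ is a bit string of length $|v|\le h$, its *level*. For a real vector $a$, let $a(v)$ be the sum of $a_x$ over the scores $x$ that begin with $v$. Put $\|a\|_{(j)}^2=\sum_{|v|=j}a(v)^2$, and $a^{j,c}=(a(vc))_{|v|=j}$ for $c\in\{0,1\}$. Grouping pairs by the first bit in which they differ gives

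$$U(a,b)=\sum_{j=0}^{h-1}\langle a^{j,1},b^{j,0}\rangle. \tag{1}$$

We also use an identity that holds for every bilinear form $V$:

$$V(p,n)=V(p,\tilde n)+V(\tilde p,n)-V(\tilde p,\tilde n)+V(p-\tilde p,n-\tilde n). \tag{2}$$

### 2.2 Privacy models

Throughout, $0<\epsilon\le1$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Federated and DistDP.** In one *round* of an *aggregation protocol*, the server publishes a possibly random map $\phi$ from examples to an abelian group. It learns $\sum_z\phi(z)+\xi$, where $z$ ranges over all examples and the noise $\xi$ does not depend on the data. The assignment of examples to clients is irrelevant. In the Federated model, $\xi=0$. In DistDP, the server's whole view must be $\epsilon$-differentially private ($\epsilon$-DP) under addition or removal of one example.

We use the same noise as CM: independent discrete Laplace coordinates of scale $\lambda$, with $\Pr[\xi=k]\propto e^{-|k|/\lambda}$. Clients generate it as a sum of Pólya differences (Balle et al., 2020). It satisfies

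$$\mathsf E|\xi|\le\lambda,\qquad \mathsf E\xi^2\le2\lambda^2,\qquad \Pr[|\xi|>t\lambda]\le2e^{-t}.$$

If $\phi$ is integer valued and $\|\phi(z)\|_1\le\Delta$ for all $z$, the round is $(\Delta/\lambda)$-DP.

**LocalDP.** Each of $M$ clients holds one example and sends one message. Changing the example changes the probability of any set of messages by a factor of at most $e^\epsilon$. Public randomness is allowed, but interaction is not. We use a result of Błasiok et al. (2019), stated as Theorem 9 by Ghazi et al.: in every dimension there is an $\epsilon$-LocalDP randomizer for vectors of Euclidean norm at most 1 whose output is unbiased, with $O(1/\epsilon)$-sub-Gaussian error. Its covariance is therefore at most $O(\epsilon^{-2})I$.

### 2.3 Building score sketches

A *signed sketch* of width $W$ (Alon et al., 1999; Charikar et al., 2002) is the linear map $(Sa)_i=\sum_{v:g(v)=i}\chi(v)a_v$. Here $g$ is a pairwise independent uniform hash into $W$ cells, and $\chi$ is an independent family of four-wise independent uniform signs.

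**Lemma 1.** *Let $S_j$ be independent signed sketches of widths $W_j$, and let $a_j,b_j$ be fixed vectors. Given the sketches, let $\xi=(\xi_j)_j$ and $\zeta=(\zeta_j)_j$ be independent, with mean zero and covariances at most $\Sigma=\bigoplus_j\sigma_j^2I_{W_j}$. Then $Z=\sum_j\langle S_ja_j+\xi_j,S_jb_j+\zeta_j\rangle$ has mean $\sum_j\langle a_j,b_j\rangle$ and variance at most*

$$\sum_j\Big(\frac{2\|a_j\|^2\|b_j\|^2}{W_j}+\sigma_j^2\big(\|a_j\|^2+\|b_j\|^2\big)+W_j\sigma_j^4\Big).$$

The second tool gives a rough synthetic copy of the data.

**Lemma 2.** *Let $B\ge2$ be a power of two, $R=\lceil8\ln(4hB^3)\rceil$, $\lambda\ge0$ and $\tau=1/B+\lambda/m$. There is a random map from examples to $O(hRB)$ integer counters, of $\ell_1$ norm $2hR$, with the following property. From its sum with noise of scale $\lambda$, the server computes in polynomial time nonnegative vectors $\tilde p,\tilde n$ with $O(hB)$ nonzero entries and totals $\tilde P,\tilde N\ge1$. With probability at least $1-2B^{-2}$,*

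$$|\tilde P-P|\le\tau P/h,\qquad \max_v|p(v)-\tilde p(v)|\le48\tau P,$$

*and the same bounds hold for the negative class.*

### 2.4 Summary of our results

**Table 1.** AUC error bounds, simplified. Constants are omitted except where $1\pm o(1)$ appears, and there $A\ge\frac12$.

| Model | CM | This paper | Lower bound |
|---|---|---|---|
| Federated, well-behaved | $1/B^2$ | $1/B^3$ | |
| Federated, all inputs | $1/B$ | $\sqrt h/B^{3/2}$, two rounds | $\beta^{-3/2}$ with $\beta$ bits |
| DistDP | $1/\epsilon M$, well-behaved and balanced | $(1+o(1))A/\epsilon m$, all inputs, two rounds | $(1-o(1))A/(m\sinh\epsilon)$; $h/\epsilon m$ in one round |
| LocalDP, one round | $h/\epsilon\sqrt M$ | $H/\epsilon\sqrt M$ | $H/\epsilon\sqrt M$ |

In the second row, our $B$ is a sketch width, and a client sends $O(hB\log(hB))$ counters. CM extract their $B$ buckets from $\Theta(2^h)$ counters.

## 3 Federated Computation of ROC AUC

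### 3.1 Warm-up: well-behaved distributions

We first apply (2) in the idealized setting of CM's Theorem 5. In this subsection the two classes are probability distributions on $[0,1]$, which is cut into $O(B)$ consecutive buckets. Each bucket is either a single point (a spike) or an interval of length at most $1/B$ on which both classes have $\ell$-Lipschitz densities.

Let $p_i,n_i$ be the class masses in bucket $i$. For an interval, let $u_i,u_i'\in[0,1]$ be the mean relative positions of its positives and negatives. These cost one more sum per bucket and class.

**Lemma 3.** *The following estimate is within $\ell^2/B^3$ of the AUC:*

$$\sum_{j<i}p_in_j+\sum_{\text{intervals }i}p_in_i\big(\tfrac12+u_i-u_i'\big).$$

The gain arises because the only unknown term in (2) is a product of two small residuals. Without smoothness, Lemma 2 will make the residuals small, and Lemma 1 will estimate their product.

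### 3.2 AUC under DistDP for arbitrary inputs

Fix a power of two $B\ge2$ and a budget share $\gamma\in(0,\frac12]$. Take $R$ as in Lemma 2, and set $\lambda=3hR/(\gamma\epsilon)$.

**Round 1.** With noise of scale $\lambda$, aggregate the counters of Lemma 2. For each level $j<h$ and each width $W\in\{1,2,4,\dots,B\}$, also aggregate $S_{j,W}\,p^{j,1}$ and $S_{j,W}\,n^{j,0}$ with noise of the same scale. The $S_{j,W}$ are fresh independent signed sketches.

The server computes $\tilde p,\tilde n$ and the corresponding quantities $\tilde A,\tilde m,\tilde\Lambda$. It selects the largest power of two $W\le\max(1,\min(B,\tilde m/\lambda))$. From the noisy sketches of this width it subtracts $S_{j,W}\,\tilde p^{j,1}$ and $S_{j,W}\,\tilde n^{j,0}$, respectively. Let $Z$ be the sum over $j$ of the inner products of the two differences.

**Round 2.** The server publishes

$$\psi(x,+)=\frac1{\tilde P}\Big(\frac{\sum_{y<x}\tilde n_y}{\tilde N}-\tilde A\Big),\qquad \psi(x,-)=\frac1{\tilde N}\Big(\frac{\sum_{y>x}\tilde p_y}{\tilde P}-\tilde A\Big).$$

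Note that $|\psi|\le\tilde\Lambda$ always. Let $L=\lceil B^2(\tilde P+\tilde N)\rceil$. Each example $z$ contributes the integer nearest to $L\psi(z)/\tilde\Lambda$, and the noise has scale $L/((1-\gamma)\epsilon)$. Let $\hat\Psi$ be the noisy sum multiplied by $\tilde\Lambda/L$. The output, clipped to $[0,1]$, is

$$\hat A=\tilde A+\hat\Psi+\frac{Z}{\tilde P\tilde N}.$$

**Theorem 4.** *The protocol is $\epsilon$-DP and aggregates $O(hB\log(hB))$ counters. For every input with $P,N\ge1$,*

$$\mathsf E|\hat A-A|\le\frac{\max(A,1-A)}{(1-\gamma)\,\epsilon m}+O\left(\sqrt h\,\Big(\frac1B+\frac{h\log(hB)}{\gamma\epsilon m}\Big)^{3/2}\right).$$

*In the Federated model, with no noise and $W=B$, the error is $O(\sqrt h/B^{3/2})$.*

The second term decays faster than the first, and substituting into it gives the following.

**Corollary 5.** *If $B\ge h^{1/3}(\epsilon m/\gamma)^{2/3}$ and $\epsilon m\ge\gamma^{-5}h^4\log^3(hB)$, the error is at most $(1+O(\gamma))\Lambda/\epsilon$.*

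For example, let $\epsilon m\to\infty$ with $h$ polylogarithmic in $\epsilon m$, and let $\gamma\to0$ slowly. The error is then $(1+o(1))\Lambda/\epsilon$, using $\tilde O((\epsilon m)^{2/3})$ counters. Choosing $B$ requires only an upper bound on $m$.

Given a polynomial upper bound on $M$, the counters can be reduced modulo a polynomial in $hBM/(\gamma\epsilon)$, with overflow probability at most $B^{-2}$. This is post-processing, so it preserves privacy. The server's broadcasts are also short: they consist of hash seeds and two step functions with $O(hB)$ steps.

### 3.3 Limits on accuracy, rounds and communication

An aggregation protocol *uses $\beta$ bits* if the product of its group sizes is at most $2^\beta$, where $\beta\ge1$.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Fix any input and any $\epsilon$-DP algorithm, even one run by a trusted curator. On some input obtained by adding at most $\lceil\sqrt{m/\epsilon}\rceil$ examples, its error is at least*

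$$\Big(1-\frac7{\sqrt{\epsilon m}}\Big)\frac{A}{m\sinh\epsilon}.$$

*(b) For $h\ge10$, every one-round DistDP protocol has error $\Omega(\min(1,h/\epsilon m))$ on some input with $P=N=m$.*

*(c) Every aggregation protocol that uses $\beta\le c\min(m,2^h)$ bits has error $\Omega(\beta^{-3/2})$ on some input with $P=N=m$. If it has one round, the error is $\Omega(1/\beta)$.*

As $\epsilon m\to\infty$, the examples added in (a) change $\Lambda$ by a factor $1+o(1)$. So near *every* input with $A\ge\frac12$, Corollary 5 is asymptotically within a factor $\sinh(\epsilon)/\epsilon$ of the best possible. This factor is below $1.18$ at $\epsilon=1$ and below $1.002$ at $\epsilon=0.1$. By (b), the second round is necessary. By (c), order $(\epsilon m)^{2/3}$ bits are necessary when $2^h\ge m$.

These proofs adapt known arguments. Part (a) parallels the optimality of geometric noise for counts (Ghosh et al., 2009). The one-round bounds use augmented indexing (Miltersen et al., 1998). The $\beta^{-3/2}$ bound is the Gap-Hamming reduction of Gopalan et al., carried over to our model.

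### 3.4 AUC under LocalDP

A *profile* is a sequence $1=\rho_0\ge\rho_1\ge\dots\ge\rho_{h-1}>0$. An input *fits* the profile if $m\ge M/4$ and $\|p+n\|_{(j)}\le\rho_jM$ for all $j<h$. The latter condition says that two independently drawn examples share their first $j$ bits with probability at most $\rho_j^2$. The *effective height* is

$$H=\sum_{j<h}\rho_j\le h .$$

**Theorem 7.** *For every profile there is a one-round $\epsilon$-LocalDP protocol with error $O(H/\epsilon\sqrt M)$ on all inputs that fit it.*

The protocol weights the levels unequally, as Butucea et al. (2023) do for the quadratic functional. It needs to know the profile, but it is private on all inputs.

The flat profile $\rho_j=1$ recovers CM's bound with no condition on the scores. Now suppose that scores are sampled independently from a distribution on $[0,1]$ with spikes of total mass $\varphi$, and with density at most $K\ge1$ otherwise. The expected $\|\cdot\|_{(j)}$ distance between the sample and its distribution is at most $M^{-1/2}$. McDiarmid's inequality then gives, with probability $1-1/M$ and for all $j$,

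$$\|p+n\|_{(j)}/M\le\sqrt{K2^{-j}}+\varphi+O\big(\sqrt{\log(hM)/M}\big).$$

Capping these bounds at 1 gives $H=O(\log(2K)+\varphi h)$ once $M\ge h^2\log(hM)$. For a bounded density without spikes, one round thus achieves $O(1/\epsilon\sqrt M)$, the rate for a single mean. In contrast, estimating the distribution function loses a logarithm even for smooth densities (Liu et al., 2026).

**Theorem 8.** *There is an absolute constant $C$ with the following property. Suppose that $\rho_{j+1}^2\ge\frac23\rho_j^2$ for all $j<h-1$, and that*

$$H\ge C,\qquad M\rho_{h-1}^2\ge Ch,\qquad \epsilon\sqrt M\ge4h^2/H .$$

*Then every one-round $\epsilon$-LocalDP protocol has error $\Omega(H/\epsilon\sqrt M)$ on some input that fits the profile.*

Any profile can be raised to meet the first condition at a constant-factor cost in $H$. The last two conditions hold for all large $M$. The flat profile shows that CM's factor $h$ is necessary in the worst case.

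## 4 Concluding Remarks

Two rounds of noisy sums evaluate AUC almost as well as a trusted curator, for any scores and class ratio, once the smaller class is large enough. Under local privacy, the one-round cost is governed by the effective height.

Our results are theoretical. The threshold in Corollary 5, roughly $\epsilon m\ge h^4$, is large for practical score lengths, and we do not claim that it is tight. It remains open to lower it, to close the factor $\sinh(\epsilon)/\epsilon$, and to adapt Theorem 7 to an unknown profile.

## Appendix A. Constructions of score sketches

### Proof of Lemma 1

For a single sketch,

$$\langle Sa,Sb\rangle-\langle a,b\rangle=\sum_{u<v}\chi(u)\chi(v)\,\mathbb I[g(u)=g(v)]\,(a_ub_v+a_vb_u).$$

The terms have mean zero and are uncorrelated. The variance is therefore $W^{-1}\sum_{u<v}(a_ub_v+a_vb_u)^2\le2\|a\|^2\|b\|^2/W$. Taking $b=a$ also shows that $\mathsf E\|Sa\|^2=\|a\|^2$.

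Let $\bar a=(S_ja_j)_j$ and $\bar b=(S_jb_j)_j$, so that

$$Z=\langle\bar a,\bar b\rangle+\langle\xi,\bar b\rangle+\langle\bar a,\zeta\rangle+\langle\xi,\zeta\rangle.$$

Given the sketches, the last three terms have mean zero and are uncorrelated. Their second moments are at most $\bar b^{\top}\Sigma\bar b$, $\bar a^{\top}\Sigma\bar a$ and $\operatorname{tr}\Sigma^2$. The law of total variance finishes the proof. ∎

### Proof of Lemma 2

We describe the positive class; the negative class is treated identically. The search is a noisy form of the dyadic search of Cormode and Muthukrishnan (2005).

**Counters.** Each example adds $hR$ to a total counter. Let $\tilde P$ be its noisy value divided by $hR$, raised to 1 if it is smaller. Then $|\tilde P-P|\le\lambda/h\le\tau P/h$, except with probability $2e^{-R}$.

For each level $1\le j\le h$ there are also $R$ tables of $B$ cells, each with its own pairwise independent hash. In each table, an example adds 1 to the cell of its $j$-bit prefix. The total $\ell_1$ norm is $2hR$.

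Let $\hat p(v)$ be a median of the $R$ noisy cells of $v$, and put $\eta=8P/B+3\lambda\le8\tau P$. In one table, the mass colliding with $v$ exceeds $8P/B$ with probability at most $1/8$. The noise exceeds $3\lambda$ in magnitude with probability at most $2e^{-3}<1/8$. Hoeffding's inequality gives $\Pr[|\hat p(v)-p(v)|>\eta]\le e^{-R/8}$.

**Search.** Query both nodes of level 1. At each level $j<h$, keep the $B$ queried nodes with the largest estimates, or all of them if there are fewer. Discard the rest, and query the children of the kept nodes.

The nodes queried at level $j$ are independent of the tables at that level, and the two classes make at most $4hB$ queries. So all queried estimates and both totals are accurate, except with probability $4hBe^{-R/8}+4e^{-R}\le2B^{-2}$. Assume that they are.

**Fitting.** The discarded nodes and the queried nodes of level $h$ partition the scores into $O(hB)$ intervals. Consider nonnegative vectors of total $\tilde P$ supported on the left endpoints of these intervals. Let $\tilde p$ be one that minimizes $\max|\tilde p(v)-\hat p(v)|$ over queried $v$. This is a linear program.

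One candidate moves the mass of $p$ to the left endpoints and rescales it by $\tilde P/P$. Its value is at most $\eta+|\tilde P-P|\le2\eta$. Hence $|\tilde p(v)-p(v)|\le3\eta$ at every queried node.

If $u$ is discarded, then $B$ disjoint kept nodes each have mass at least $p(u)-2\eta$. Thus $p(u)\le P/B+2\eta\le3\eta$ and $\tilde p(u)\le6\eta$. Every unqueried node other than the root lies below a discarded node, so both of its masses lie in $[0,6\eta]$. The root has error at most $\lambda$. Every node therefore has error at most $6\eta\le48\tau P$. ∎

## Appendix B. Omitted proofs

### Proof of Lemma 3

Pairs in different buckets are counted exactly, and pairs within a spike contribute zero. On an interval of length $w$, apply (2) to $U$, with $\tilde p,\tilde n$ uniform and of masses $p_i,n_i$. The first three terms sum to $p_in_i(u_i+(1-u_i')-\frac12)$.

Each density differs from its average by at most $\ell w$, so each residual has $L_1$ norm at most $\ell w^2$. The last term of (2) is thus at most $\ell^2w^4$ in magnitude. Finally, $\sum w^4\le B^{-3}\sum w\le B^{-3}$. ∎

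### Proof of Theorem 4

**Privacy and size.** In round 1, an example contributes a vector of $\ell_1$ norm at most $2hR+h(1+\log_2B)\le3hR$, so the round is $\gamma\epsilon$-DP. For every outcome of round 1, the contributions in round 2 lie in $[-L,L]$, so that round is $(1-\gamma)\epsilon$-DP. Adaptive composition gives $\epsilon$-DP. The signed sketches add $O(hB)$ counters to those of Lemma 2.

**Error decomposition.** Let $\tau=1/B+\lambda/m$. It suffices to prove the bound

$$\frac{\Lambda}{(1-\gamma)\epsilon}+O(\sqrt h\,\tau^{3/2}).$$

The error never exceeds 1, so we may assume $\tau\le\frac12$, and the failure event of Lemma 2 contributes at most $2\tau^2$. Condition on $\tilde p,\tilde n$ satisfying that lemma. This fixes $W$, and leaves the distribution of the signed sketches and their noise unchanged.

Write $r=p-\tilde p$ and $r'=n-\tilde n$. Put $\Psi=\sum_z\psi(z)$ and $\theta=PN/(\tilde P\tilde N)=1+O(\tau/h)$. Apply (2) to

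$$V(a,b)=U(a,b)-\tilde A\Big(\sum_xa_x\Big)\Big(\sum_yb_y\Big).$$

We have $V(\tilde p,\tilde n)=0$ and $V(p,\tilde n)+V(\tilde p,n)=\tilde P\tilde N\Psi$, so

$$\theta(A-\tilde A)=\Psi+\frac{U(r,r')-\tilde A(P-\tilde P)(N-\tilde N)}{\tilde P\tilde N}.$$

Clipping cannot increase the error. Before clipping,

$$\hat A-A=(\hat\Psi-\Psi)+\frac{Z-U(r,r')}{\tilde P\tilde N}+(\theta-1)(A-\tilde A)+\frac{\tilde A(P-\tilde P)(N-\tilde N)}{\tilde P\tilde N}. \tag{3}$$

**Last two terms.** The fourth term is $O(\tau^2)$. By (1), $|U(a,b)|\le h\|b\|_1\max_v|a(v)|$, and likewise with the roles of $a$ and $b$ exchanged. Hence

$$U(p,n)-U(\tilde p,\tilde n)=U(r,n)+U(\tilde p,r')=O(h\tau PN).$$

It follows that $|A-\tilde A|=O(h\tau)$. The third term of (3) is then $O(\tau/h)\cdot O(h\tau)=O(\tau^2)$.

**Second term.** At every level,

$$\|r\|_{(j)}^2\le(P+\tilde P)\max_v|r(v)|\le120\tau P^2,$$

and similarly $\|r'\|_{(j)}^2\le120\tau N^2$. Since $m/2\le\tilde m\le3m/2$, the chosen width satisfies $1/(4\tau)\le W\le3/\tau$.

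Apply Lemma 1 with $a_j=r^{j,1}$, $b_j=(r')^{j,0}$ and $\sigma_j^2=2\lambda^2$. By (1), $\mathsf EZ=U(r,r')$. Using $\lambda\le\tau\min(P,N)$,

$$\mathsf{Var}\,Z=h\cdot O\big(\tau^3P^2N^2+\lambda^2\tau(P^2+N^2)+\lambda^4/\tau\big)=O(h\tau^3P^2N^2).$$

The second term of (3) therefore has expected magnitude $O(\sqrt h\,\tau^{3/2})$.

**First term.** Rounding contributes at most $M\tilde\Lambda/(2L)\le B^{-2}$, because $\tilde\Lambda\le1$ and $\tilde P+\tilde N\ge M/2$. The noise contributes at most $\tilde\Lambda/((1-\gamma)\epsilon)$ in expectation.

From $|A-\tilde A|=O(h\tau)$ and $\tilde m\ge(1-\tau)m$ we get $\tilde\Lambda\le\Lambda+O(h\tau/m)$. Since $h/(\epsilon m)\le\lambda/m\le\tau$,

$$\mathsf E|\hat\Psi-\Psi|\le\frac{\Lambda}{(1-\gamma)\epsilon}+O(\tau^2).$$

Adding the four terms proves the bound. Without noise, the same argument applies with $\lambda=0$, and only rounding remains in the first term. ∎

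### Proof of Theorem 6

**Part (a).** We may assume $A>0$ and $\epsilon m>49$. Let $K=\lceil\sqrt{m/\epsilon}\rceil$. For $0\le k\le K$, form input $k$ by adding $k$ examples to the smaller class: positives with the lowest score, or negatives with the highest. This leaves $U$ unchanged, so the AUC becomes $A_k=Am/(m+k)$. Consecutive values differ by at least $\delta=Am/(m+K)^2$.

Fix $t\in(A_{l+1},A_l)$, and let $u_k=\Pr[\hat A\le t]$ on input $k$. Privacy gives $u_{l+1}\le e^\epsilon u_l$ and $1-u_l\le e^\epsilon(1-u_{l+1})$. Adding these shows that $u_l+1-u_{l+1}\ge2/(1+e^\epsilon)$. By group privacy,

$$u_{l-i}+(1-u_{l+1+i})\ge\frac{2e^{-i\epsilon}}{1+e^\epsilon}.$$

For almost every $t$, the two summands are the probabilities that $t$ lies between the output and the true AUC on inputs $l-i$ and $l+1+i$. The error on an input is the integral of this probability over $t$. For each $i\ge0$, both indices are in range for $\max(K-2i,0)$ values of $l$. So the errors on the $K+1$ inputs sum to at least

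$$\frac{2\delta}{1+e^\epsilon}\sum_{i\ge0}(K-2i)e^{-i\epsilon}=\frac{\delta}{\sinh\epsilon}\Big(K-\frac2{e^\epsilon-1}\Big)\ge\frac{\delta(K-2/\epsilon)}{\sinh\epsilon}.$$

Divide by $K+1$. The claim follows from $\delta\ge(1-4/\sqrt{\epsilon m})A/m$ and $(K-2/\epsilon)/(K+1)\ge1-3/\sqrt{\epsilon m}$.

**The one-round bounds in (b) and (c).** Let $g=2^a$ with $a<h$, and let $k\ge1$ satisfy $gk\le m$. Split the scores into $g$ blocks by their first $a$ bits. In block $i$, place $k$ negatives at one independent uniform location $X_i\in\{0,1\}^{h-a}$. Give the other $m-gk$ negatives the highest score. Let $Y$ consist of $\phi$ and the noisy sum over these negatives.

Suppose that the error is at most $k/(8m)$ whenever $P=N=m$. We decode any bit of $X_i$ from $Y$ and the preceding bits of $X_i$. Let $t$ be the score in block $i$ that has those preceding bits, followed by $10\cdots0$. Adding $m\phi(t,+)$ to the sum simulates the protocol with $m$ positives at $t$. The AUC of that input is $ik/m$ if the bit is 0, and $(i-1)k/m$ otherwise.

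By Markov's inequality, we recover the bit with probability at least $3/4$. Fano's inequality and the chain rule give, in nats,

$$I(X;Y)\ge0.13\,g(h-a). \tag{4}$$

For (b), take $g=1$ and $k=\min(m,\lfloor h/10\epsilon\rfloor)$. Given any $X$, the law of $Y$ is within a factor $e^{k\epsilon}$ of its law with the $k$ examples removed. Thus $I(X;Y)\le k\epsilon\le0.1h$, contradicting (4). So the error exceeds $k/(8m)$ on some input.

For the one-round claim in (c), take $6\beta\le g<12\beta$ and $k=\lfloor m/g\rfloor$. Now $I(X;Y)\le\beta\ln2$ contradicts (4). So the error exceeds $k/(8m)\ge1/(192\beta)$ on some input.

**Part (c), any number of rounds.** We use the theorem of Chakrabarti and Regev (2012). Two parties with public coins, holding $s,s'\in\{0,1\}^k$, need $\Omega(k)$ bits to decide with probability $2/3$ whether their Hamming distance is at most $k/2-\sqrt k$ or at least $k/2+\sqrt k$.

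Let $k$ be a large constant multiple of $\beta$, and $w=\lfloor m/k\rfloor$. For $0\le i<k$, Alice places $w$ positives at $4i+2s_i$, and Bob places $w$ negatives at $4i+3-2s_i'$. Leftover positives get the lowest score and leftover negatives the highest. This is possible when $c$ is small enough, and

$$A=(w/m)^2\Big(\tbinom k2+\langle s,s'\rangle\Big).$$

The parties simulate the protocol with $O(\beta)$ bits, by exchanging partial sums and drawing the noise publicly. They also exchange their Hamming weights.

Since $w/m\ge1/(2k)$, error at most $k^{-3/2}/24$ would determine $\langle s,s'\rangle$ to within less than $\sqrt k/2$, with probability $2/3$. That solves their problem with $O(\beta+\log k)$ bits, a contradiction. ∎

### Proof of Theorem 7

Let $T=\epsilon^2M$. We may assume $T\ge H^2$, since otherwise the bound is trivial. Put $w_j=\rho_j/H$. The levels with $\rho_j^2w_jT\ge1$ form an initial segment $0\le j<J$. For these levels, draw independent public signed sketches $S_j$ of widths

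$$W_j=\lceil\rho_j^2w_jT\rceil\le2\rho_j^2w_jT.$$

Each client forms its contributions to the two vectors $(\sqrt{w_j}\,S_jp^{j,1})_{j<J}$ and $(\sqrt{w_j}\,S_jn^{j,0})_{j<J}$. Both contributions have norm at most 1, because $\sum_jw_j=1$. The client randomizes them and its label independently, with budget $\epsilon/3$ each.

The server sums the reports, divides block $j$ by $\sqrt{w_j}$, and takes the inner product $Z$ of the two results. Lemma 1 applies with $\|a_j\|,\|b_j\|\le\rho_jM$ and $\sigma_j^2=O(M^2/(w_jT))$. Each of its three terms is $O(M^4\rho_j^2/(w_jT))$, so

$$\mathsf{Var}\,Z=O(M^4H^2/T).$$

If $J<h$, the levels omitted from (1) count only pairs that share their first $J$ bits. There are at most $\rho_J^2M^2$ such pairs. By the choice of $J$, we have $\rho_J^2<(H/T)^{2/3}\le H/\sqrt T$. Hence $\mathsf E|Z-U(p,n)|=O(M^2H/\sqrt T)$.

The label reports give an estimate $\hat P$, which we clip to $[M/4,3M/4]$. It satisfies $\mathsf E|\hat P-P|=O(M/\sqrt T)$. The output $Z/(\hat P(M-\hat P))$ therefore has error $O(H/\sqrt T)$. ∎

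### Proof of Theorem 8

We construct a family of two-point problems and show that one of them is hard for the given protocol. This averaging follows the approach of Edmonds et al. (2020), applied here to the discrete Hilbert kernel.

Put $D=2^h$, $T=\epsilon^2M$, $\alpha=1/(100\sqrt T)$ and $\rho_h=0$. Let $J$ be the number of levels with $\rho_j\ge h/\sqrt T$. The other levels contribute at most $h^2/\sqrt T\le H/4$ to $H$. So, for $C\ge12$,

$$\sum_{3\le j<J}\rho_j\ge H/2 .$$

**The distributions.** Define $\mu(d)=1/d$ for integers with $2^{h-J+1}\le|d|<D/4$, and $\mu(d)=0$ otherwise. Then $\|\mu\|_1\le2h$.

Fix a score $y\in[D/4,3D/4)$. Let $\upsilon_i$ be uniform on the scores that share their first $i$ bits with $y$, so that $\upsilon_0$ is uniform on all scores. Under hypothesis $+$ or $-$, examples are independent and labels are fair coins. Negative scores have law $\nu$ and positive scores have law $\pi^\pm$, where

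$$\nu=0.99\,\upsilon_0+0.01\sum_{i<h}(\rho_i-\rho_{i+1})\upsilon_i,$$

$$\pi^\pm=(1-\alpha\|\mu\|_1)\upsilon_0+\omega^\pm,\qquad \omega^\pm_x=\alpha\big(|\mu(x-y)|\pm\mu(x-y)\big).$$

These are probability distributions, since $\omega^\pm\ge0$ has mass $\alpha\|\mu\|_1\le2h\alpha\le\rho_{J-1}/50$.

**Separation.** Let $A^\pm$ be the population AUCs. For $d\ge2^{h-j}$, the interval $[y-d,y+d)$ contains the support of $\upsilon_j$, so it has $\nu$-mass at least $\rho_j/100$. The sum of $1/d$ over $2^{h-j}\le d<2^{h-j+1}$ is at least $\frac12$. Therefore

$$\Gamma:=A^+-A^-=2\alpha\sum_{d>0}\mu(d)\,\nu([y-d,y+d))\ge\frac{\alpha H}{200}.$$

**Samples fit the profile.** Level 0 imposes no constraint, so let $1\le j<h$. For $i\le j$, the first hypothesis of the theorem gives

$$\rho_i\|\upsilon_i\|_{(j)}=\rho_i2^{-(j-i)/2}\le(3/4)^{(j-i)/2}\rho_j .$$

Hence $\|\upsilon_0\|_{(j)}\le0.87\rho_j$. In the sum defining $\nu$, the terms with $i\ge j$ have total weight $\rho_j$. That sum therefore has norm at most $\rho_j\sum_{k\ge0}(3/4)^{k/2}\le7.5\rho_j$.

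We also have $\|\omega^\pm\|_{(j)}\le\rho_j/50$. For $j<J$, this follows from the total mass. For $j\ge J$, each node of level $j$ has $\omega^\pm$-mass at most $2\alpha2^{J-1-j}$, so

$$\|\omega^\pm\|_{(j)}^2\le(2h\alpha)^22^{J-1-j}\le(\rho_j/50)^2 .$$

The pooled score distribution thus has norm at most $0.95\rho_j$. Its empirical version differs from it by a squared norm of mean at most $1/M$. By Markov's inequality, some level violates the profile with probability at most $400h/(M\rho_{h-1}^2)\le400/C$.

Given labels with $m\ge M/4$, the sample AUC averages $PN$ indicators of mean $A^\pm$. Two of them are independent unless they share an example, so the variance is at most $1/P+1/N\le8/M$. Also $M\ge C$ and $\Gamma\ge C/(20000\sqrt M)$. For large $C$, with probability at least $0.97$, the sample therefore fits the profile and has AUC within less than $\Gamma/4$ of $A^\pm$.

**Indistinguishability.** Fix the public randomness and a client. Let $q(o\mid z)$ be the density of its message $o$ with respect to its message law $Q_0$ on some fixed example. Then $e^{-\epsilon}\le q\le e^\epsilon$, so $f_o(x)=q(o\mid x,+)-1$ satisfies $|f_o|\le2\epsilon$.

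Since $\mu$ sums to zero, the message densities under the two hypotheses differ by $\alpha\sum_x\mu(x-y)f_o(x)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}_y\le e\,\alpha^2\int\Big(\sum_x\mu(x-y)f_o(x)\Big)^2dQ_0(o).$$

The classical bound $|\sum_{d=1}^k\sin(dt)/d|\le2$ holds for all $k$ and $t$, so the Fourier transform of $\mu$ is at most 8 in magnitude. By Parseval's identity, the squares in the integrand sum over $y$ to at most $64\|f_o\|_2^2\le256\epsilon^2D$.

Average over the $D/2$ choices of $y$, sum over the clients, and average over the public randomness. For some $y$, the divergence between the two transcripts is then at most $512e\,\alpha^2T<0.14$. By Pinsker's inequality, their total variation distance is below $0.3$.

**Conclusion.** Suppose that the error were at most $\Gamma/100$ on every input that fits the profile. On such inputs, the output would be within $\Gamma/4$ of the sample AUC with probability at least $0.96$. Comparing it with $(A^++A^-)/2$ would identify either hypothesis with probability at least $0.93$. That forces total variation distance at least $0.86$, a contradiction. So on some input that fits the profile, the error exceeds $\Gamma/100=\Omega(H/\epsilon\sqrt M)$. ∎
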